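\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\scen}{\mathcal{H}}
\newcommand{\types}{\mathcal{T}}
\newcommand{\code}{\mathit{code}}
\newcommand{\core}{\mathit{core}}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\topic}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[The Byzantine Generals' Problem with Relays]{The Byzantine Generals'
Problem Is Undecidable in Directed Networks with Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Whether the Byzantine Generals' Problem can be solved depends on the network.
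The known characterizations, in which every node has to reach a decision, are
finite conditions on the graph, and a network that violates them is refuted by
a few indistinguishable executions. In this paper, we show that no effective
characterization exists if links are directed and some nodes are only relays.
Given a directed graph with one commander and two lieutenants, and given a
number~$f$, it is undecidable whether some synchronous deterministic protocol
without signatures tolerates $f$ traitors. The specification is the classic
one, agreement on a single bit, with no bound on the time or on the size of the
messages. It follows that no effectively checkable notion of counterexample
detects all unrealizable instances, and that the number of rounds needed by
realizable instances is not bounded by any computable function of the number of
nodes. One-way links are essential. If all links are bidirectional, we prove
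that finite counterexamples are complete, for every set of relays and every
family of traitor sets that is closed under subsets. Realizability is then
decidable, and it is in coNP when the maximal traitor sets are listed in the
input.
\end{abstract}

\maketitle

\section{Introduction}

Before building a fault-tolerant system, one would like to know whether its
architecture permits any correct implementation. The standard test case is the
\emph{Byzantine Generals' Problem}~\cite{LSP82}. A commander issues an order,
and the loyal lieutenants must agree on it even though some participants,
possibly including the commander, are traitors. Three generals who talk to each
other directly cannot tolerate one traitor. The proof consists of three
executions, each of which looks like the next to some loyal lieutenant. The
decision must be the same in all three, but it has to be ``retreat'' in the
first and ``attack'' in the last.

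Finkbeiner and Tentrup~\cite{FT15} turned arguments of this kind into an
automatic method. Given an architecture, a set of fault scenarios, and a
temporal specification, they search for a finite set of paths that defeats
every implementation. They prove the method complete for safety specifications
in weakly ordered architectures, and they show, with specifications designed
for the purpose, that it is incomplete in general. For the Byzantine generals,
their main example, it succeeds on a model with Boolean channels and a deadline
of three steps.

The classic problem has neither a deadline nor a bound on the messages. One may
still hope that, for this one specification, every architecture has either an
implementation or a finite counterexample. The literature supports this hope:
for one network model after another, a finite indistinguishability argument has
been matched by a protocol. These results assume that every node is a general.
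In an architecture in the sense of distributed synthesis, however, the
specification constrains only some processes, and the others serve as relays.
We call them \emph{messengers}. They may compute, and they may be traitors, but
they need not learn the order.

In this paper, we show that the answer depends on the direction of the links.
Throughout, systems are synchronous, protocols are deterministic, and messages
are not signed.

\begin{itemize}
\item \emph{With one-way links, the problem is undecidable}
(Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). This holds for three
generals and for the plain fault model in which any $f$ nodes may be traitors.
The input consists only of the graph, the three generals, and~$f$. Hence, every
sound automatic method for detecting unrealizability misses some instance of
the Byzantine Generals' Problem. Moreover, there are solvable instances whose
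fastest protocols exceed any given computable bound in the number of nodes.
\item \emph{With bidirectional links, finite counterexamples are complete}
(Theorem~\ref{thm:complete}). This holds for any number of generals and
messengers and for any subset-closed family of traitor sets. A counterexample
needs only polynomially many executions in the number of nodes and the number
of maximal traitor sets.
\end{itemize}

The difficulty in the first result is that neither the specification nor the
fault model can hold a program, and the implementation is not under our
control. We place the computation in the impossibility proof. Our networks
leave the traitors so little freedom that a chain of indistinguishable
executions from ``retreat'' to ``attack'' has to follow the run of a counter
machine.

\topic{Related Work.}
For $n$ nodes, all of which must decide, consensus with $f$ traitors is
possible in an undirected network if, and only if, $n>3f$ and the connectivity
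exceeds $2f$~\cite{PSL80,Dolev82,FLM86}. Tseng and Vaidya~\cite{TV12} gave a
tight condition for consensus in directed graphs, and Khan and
Vaidya~\cite{KV21} gave one for directed hypergraphs. Non-threshold
adversaries~\cite{HM00} have been studied together with partial broadcast
channels by Raykov~\cite{Raykov15} and by Liu-Zhang et al.~\cite{LMM19}. None
of these models has fallible nodes that are exempt from deciding.

Distributed realizability is undecidable for temporal
specifications~\cite{PR90}, and so is the solvability of finite tasks in
asynchronous systems~\cite{GK99}. The result closest to ours is due to
Reznik~\cite{Reznik26}, who proves that the solvability of finite tasks is
undecidable for five fully connected synchronous processes with three Byzantine
faults. In these results, the specification encodes the computation, while ours
is fixed. Li~\cite{Li23} proves undecidability for network coding, where the
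input is also a network. That problem is about link capacities, which play no
role here. To the best of our knowledge, undecidability has not been shown
before for the feasibility of Byzantine agreement in a given graph.

We use several known ideas. Our counterexamples are a combinatorial form of the
covering arguments of Fischer et al.~\cite{FLM86}, and their closure operation
is a variant of Stallings folding~\cite{Stallings83}. Berwanger and van den
Bogaard~\cite{BB15} showed that chains of indistinguishable plays can carry a
computation when a given finite-state game correlates the observations. The
treatment of reversed machine steps goes back to Post~\cite{Post47}, and the
simulation of a reliable process by a committee is standard~\cite{HM00}. The
induction in Lemma~\ref{lem:depth} follows the pattern of factorization
forests~\cite{Simon90}.

\section{Fault-tolerant Realizability}

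\topic{Architectures and Faults.}
An \emph{architecture} consists of a directed graph $(P,E)$ with $n=|P|$
processes, a set $D\subseteq P$ of \emph{generals}, and a \emph{commander}
$c\in D$. The other generals are \emph{lieutenants}, and the processes outside
$D$ are \emph{messengers}. If $(q,p)\in E$, we say that $p$ \emph{reads}~$q$.
The architecture is \emph{bidirectional} if $E$ is symmetric.

An \emph{instance} is an architecture together with a nonempty family
$\scen\subseteq 2^P$ that is closed under supersets. A set $H\in\scen$ is a
\emph{scenario}. Its members are \emph{loyal}, and the other processes are
\emph{traitors}. In a \emph{threshold instance}, $\scen$ is given by a number
$f$ and consists of all $H$ with $|P\setminus H|\le f$.

\topic{Implementations.}
The commander receives an input bit, and communication proceeds in synchronous
rounds. The \emph{view} of a process after $s$ rounds consists of the messages
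it has received on each link in rounds $1,\dots,s$ and, for the commander, the
input. A \emph{protocol} fixes a finite alphabet for each link and round, and
determines the messages of a process in round $s+1$ from its view after $s$
rounds. An \emph{execution} consists of a scenario, an input, and a message for
each link and round, such that the loyal processes follow the protocol.
Traitors send arbitrary letters. An execution remains an execution if its
scenario is replaced by a smaller one.

An \emph{implementation} is a protocol together with rules by which the
lieutenants, depending on their views, irrevocably decide on a bit. The
commander decides on its input. The implementation is \emph{correct} if, in
every execution, all loyal generals eventually decide, and decide on the same
bit. An instance is \emph{realizable} if it has a correct implementation.

By K\"onig's lemma, every correct implementation has a bound $t$ on the round
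in which the loyal generals decide. Implementations with $t$ rounds are finite
objects whose correctness can be checked. Hence, the realizable instances are
recursively enumerable. Such an implementation can also send its messages bit
by bit. Realizability is therefore unchanged if, as in~\cite{FT15}, links are
Boolean variables and processes are finite-state.

\topic{Full Information.}
In the \emph{full-information protocol}, each process sends its current view on
all its links in every round. The alphabet is the set of syntactically possible
views. This protocol simulates every other protocol round by round: the
receiver of a view recursively computes the message that a process with this
view would have sent. Thus, if an instance is realizable in $t$ rounds, then it
is realizable in $t$ rounds with the full-information protocol. In particular,
realizability within a given number of rounds is decidable.

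\section{Counterexamples to Realizability}

We first describe when a particular protocol fails, and then introduce
counterexamples, which refute all protocols at once.

\topic{Conflicts.}
A \emph{chain} is a sequence $\gamma=(H_0,g_1,H_1,\dots,g_m,H_m)$ of scenarios
$H_i$ and generals $g_i\in H_{i-1}\cap H_i$. We call the indices $0,\dots,m$
its \emph{rows}. Executions $e_0,\dots,e_m$ of a protocol \emph{follow $\gamma$
up to time $t$} if each $e_i$ has scenario $H_i$, and each $g_i$ has the same
view after $t$ rounds in $e_{i-1}$ and~$e_i$. They form a \emph{conflict at
time $t$} if, in addition, $c\in H_0\cap H_m$ and the inputs of $e_0$ and $e_m$
differ.

A conflict is \emph{reduced} if $c\notin H_i$ for $0<i<m$. In this case, all
$g_i$ are lieutenants. Every conflict contains a reduced one: among the rows in
which $c$ is loyal, take two successive ones with different inputs.

\begin{proposition}\label{prop:conflict}
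A protocol can be extended to a correct implementation that decides within $t$
rounds if, and only if, it has no conflict at time~$t$.
\end{proposition}
\begin{proof}
In such an implementation, the decision does not change along executions that
follow a chain up to time~$t$. This excludes conflicts. Conversely, call an
execution \emph{positive} if it can be reached, following some chain up to time
$t$, from an execution with a loyal commander and input~$1$. Let a lieutenant
decide on $1$ after $t$ rounds if it has the same view in some positive
execution in which it is loyal, and on $0$ otherwise. A loyal lieutenant then
decides on $1$ exactly in the positive executions. If there is no conflict, the
same holds for a loyal commander.
\end{proof}

\topic{Counterexamples.}
If a process has the same view in two full-information executions, then so does
every process that it reads and that is loyal in both, up to a delay of one
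round. Counterexamples keep track of these consequences and ignore the delay.

\begin{definition}\label{def:counterexample}
An \emph{identification} for a chain $\gamma$ is a family of equivalence
relations $\equiv_p$ on $\{i\mid p\in H_i\}$, for $p\in P$, such that
\begin{itemize}
\item[(I1)] $i-1\equiv_{g_i} i$ for $1\le i\le m$, and
\item[(I2)] if $i\equiv_p j$, $p$ reads $q$, and $q\in H_i\cap H_j$, then
$i\equiv_q j$.
\end{itemize}
The chain is a \emph{counterexample} if $c\in H_0\cap H_m$ and some
identification has $0\not\equiv_c m$.
\end{definition}

Identifications are closed under intersection. Hence, there is a least one,
which we denote by $\sim^\gamma$ or simply by~$\sim$. It is computed in
polynomial time by starting from (I1) and merging classes as long as (I2)
fails. A chain with $c\in H_0\cap H_m$ is a counterexample exactly if
$0\not\sim_c m$.

As an example, consider three fully connected generals $c,a,b$ and $f=1$. For
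the chain $(\{c,a\},a,\{a,b\},b,\{b,c\})$, the only nontrivial pairs in the
least identification are $0\sim_a 1$ and $1\sim_b 2$. This is the
counterexample from the introduction.

\begin{theorem}[Correctness]\label{thm:sound}
An instance that has a counterexample is unrealizable.
\end{theorem}
\begin{proof}
Fix a protocol. We build a system with one node $(p,C)$ for each process $p$
and each class $C$ of~$\sim_p$. This node runs the program of~$p$. Let $p$
read~$q$. If $q\in H_j$ for some $j\in C$, then the node receives on this link
what the node $(q,[j]_q)$ sends to $p$, where $[j]_q$ is the class of~$j$. By
(I2), this does not depend on the choice of~$j$. Otherwise, the node receives
fixed default letters. The node $(c,[0]_c)$ has input $0$, and all other nodes
of $c$ have input~$1$.

Run this system. For each row $i$, the nodes $(p,[i]_p)$ with $p\in H_i$ are
linked as in the architecture. Their behavior is therefore that of an execution
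$e_i$ with scenario $H_i$, in which the traitors supply the remaining messages.
The executions $e_0,\dots,e_m$ form a conflict at every time, and
Proposition~\ref{prop:conflict} applies.
\end{proof}

The next lemma accounts for the delay. Given executions $e_0,\dots,e_m$, we
write $i\approx^s_p j$ if $p$ is loyal in $e_i$ and $e_j$ and has the same view
after $s$ rounds in both. Inclusions between families of relations are
understood componentwise. Note that ${\approx^s}\subseteq{\approx^{s-1}}$.

\begin{lemma}\label{lem:loss}
Consider full-information executions with the scenarios of a chain~$\gamma$.
Let $R$ be a family of equivalence relations that satisfies (I1) and is
contained in both $\sim^\gamma$ and~$\approx^s$. If $R$ has, in total, at most
$k\le s$ more classes than $\sim^\gamma$, then
${\sim^\gamma}\subseteq{\approx^{s-k}}$.
\end{lemma}
\begin{proof}
If $R$ satisfies (I2), then it equals~$\sim^\gamma$. Otherwise, there are rows
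$i,j$ that are related by $R_p$ but not by $R_q$, where $p$ reads
$q\in H_i\cap H_j$. Then $i\sim^\gamma_q j$, and thus $k\ge1$. In round $s$,
process $p$ receives the view of $q$, so $i\approx^{s-1}_q j$. We merge the two
classes of $R_q$ and continue with $k-1$ and $s-1$.
\end{proof}

In particular, if the full-information protocol has a conflict with $m+1$ rows
at time $n(m+1)$, then its chain is a counterexample. Counterexamples thus
capture all indistinguishability proofs whose length does not grow with the
running time of the protocol.

\section{Undecidability}

A two-counter machine is a deterministic program that starts with both counters
at zero and may halt in an accepting or in a rejecting state. Since these
machines simulate Turing machines~\cite{Minsky67}, no decidable set contains
all machines that accept and no machine that rejects. In this section, we prove
the following theorem.

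\begin{theorem}\label{thm:main}
Given a two-counter machine $M$, we can compute a threshold instance with three
generals that is realizable if $M$ accepts and has a counterexample if $M$
rejects.
\end{theorem}

We first bring the machine into a symmetric form. We then construct an instance
in which some processes are trusted, and finally remove the need for trust.

\topic{Counter Systems.}
A \emph{counter system} has disjoint finite sets of states $Q_0$ and $Q_1$, a
start state $q_{\mathrm s}\in Q_0$, a target state $q_{\mathrm t}\in Q_1$, and
a set of \emph{rules} $(q_0,q_1,\delta,z)$. Here, $q_k\in Q_k$,
$\delta\in\{-1,+1\}^3$, $z\in\{0,1\}^3$, and we require $z_j=1$ whenever
$\delta_j=-1$. A \emph{configuration on side $k\in\{0,1\}$} is a pair
$(q,x)\in Q_k\times\mathbb N^3$ such that all entries of $x$ are congruent to
$k$ modulo~$2$. The rule $(q_0,q_1,\delta,z)$ \emph{joins} the configurations
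$(q_0,x)$ and $(q_1,x+\delta)$ if, for all $j$, we have $x_j>0$ exactly when
$z_j=1$. This defines an undirected graph. Let $K$ be the connected component
of $(q_{\mathrm s},\mathbf 0)$.

\begin{lemma}\label{lem:machine}
Given $M$, we can compute a counter system with the following properties. If
$M$ accepts, then $K$ is finite and $q_{\mathrm t}$ does not occur in~$K$. If
$M$ rejects, then $q_{\mathrm t}$ occurs in~$K$.
\end{lemma}
\begin{proof}
Let $Q_0$ be the set of states of $M$ and $q_{\mathrm s}$ its initial state.
The first two counters hold twice the counters of $M$, and the third is a
clock. Suppose that, in a non-halting state $q$ and with $z_1,z_2$ indicating
which counters are positive, $M$ moves to $q'$ and adds $d_j\in\{-1,0,1\}$ to
counter $j$, where $d_j\ge0$ if $z_j=0$. For $j\in\{1,2\}$, let
$(\delta_j,\delta'_j)$ be $(d_j,d_j)$ if $d_j\ne0$ and $(+1,-1)$ otherwise. Let
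$\delta_3=\delta'_3=+1$. We add a new state $r$ to $Q_1$, the rules
$(q,r,\delta,(z_1,z_2,z_3))$ for both values of $z_3$, and the rules
$(q',r,-\delta',z')$ for all permitted~$z'$. For the rejecting state $q$, we
add the rules $(q,q_{\mathrm t},(+1,+1,+1),z)$ for all~$z$.

Orient each edge in the direction in which the clock grows. Every configuration
has at most one outgoing edge, and the path from $(q_{\mathrm s},\mathbf 0)$
simulates~$M$. If $M$ rejects, this path reaches~$q_{\mathrm t}$. If $M$
accepts, it ends in a configuration $\kappa$ on side $0$ without an outgoing
edge. The set of configurations whose paths lead to $\kappa$ is closed under
adjacency, so it equals~$K$. The clock of $\kappa$ bounds the length of these
paths, and degrees are finite. Hence, $K$ is finite. Configurations with state
$q_{\mathrm t}$ have no outgoing edge and are therefore not in~$K$.
\end{proof}

\topic{The Architecture.}
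Fix a counter system. There are two lieutenants $L_0$ and $L_1$. The intention
is that $L_k$ observes a configuration on side $k$, and that the two
observations in one execution are joined by a rule. Choose $d$ and an injective
map $\code\colon Q_0\cup Q_1\to\{0,1\}^d\setminus\{1^d\}$ with
$\code(q_{\mathrm s})=0^d$. In the following, $b,k\in\{0,1\}$ and
$j\in\{1,2,3\}$. There are five kinds of messengers.

\begin{itemize}
\item \emph{Registers.} Each register will hold one bit sent by the commander.
There are four \emph{gate registers} $G^k_b$ and $\rho=2d+12$ \emph{data
registers}: $d$ \emph{state registers} for each side, the \emph{flags} $Y^k_j$,
and the \emph{switches}~$X^k_j$.

The following valuations of the data registers are \emph{legal}. The valuation
of a rule $(q_0,q_1,\delta,z)$ has $\code(q_k)$ in the state registers of side
$k$, $Y^0_j=z_j$, and $Y^1_j=1$. It has $(X^0_j,X^1_j)=(0,1)$ if $\delta_j=+1$,
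and $(1,0)$ if $\delta_j=-1$. The \emph{exit valuation} has $1^d$ on side $0$,
$\code(q_{\mathrm t})$ on side $1$, all flags $1$, and all switches~$0$. These
valuations are pairwise distinct.

\item \emph{Cells.} The cell $Z^k_j$ will present counter $j$ to~$L_k$.

\item \emph{Agents.} Each agent has a \emph{guard}, which is a conjunction of
conditions $V=b$ on data registers~$V$. The \emph{carrier} $A^k_j$ has the
guard $X^k_j=1$. For each legal valuation, there are \emph{selectors} whose
guard describes this valuation completely: four for each rule, and seven for
the exit valuation. Let $\alpha$ be the number of agents. By construction,
\begin{equation}\label{eq:guards}
\begin{gathered}
\text{a legal valuation satisfies the guards of exactly seven agents,}\\
\text{and any other valuation satisfies those of at most six.}
\end{gathered}
\end{equation}

\item \emph{Witnesses.} For each data register $V$ and each $b$, there is a
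group $W_{V,b}$ of $\alpha$ witnesses. The set $W_b$ consists of the groups
$W_{V,b}$, for all $V$, and of $\alpha-7$ further witnesses. There are two more
witnesses $u_0$ and~$u_1$. We set
\[
f=|W_b|+1=\alpha\rho+(\alpha-7)+1 ,
\]
so that there are exactly $2f$ witnesses.

\item \emph{The herald.} This single messenger will pass the reports of the
witnesses to both lieutenants.
\end{itemize}

The links are listed in Table~\ref{tbl:links}. The guards serve only to define
these links, and do not restrict implementations or traitors. For the moment,
the registers, the cells, the herald, and the lieutenants are \emph{trusted}:
the scenarios are the sets that contain all trusted processes and omit at most
$f$ processes. We call this instance~$\mathcal I$.

\begin{table}[ht]
\caption{The links of the architecture}\label{tbl:links}
\centering
\begin{tabular}{ll}
\hline
Process & reads\\
\hline
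register, $u_0$, $u_1$ & $c$\\
cell $Z^k_j$ & $Y^k_j$, $A^k_j$\\
carrier $A^k_j$ & $G^1_0$, $G^1_1$, $Z^{1-k}_j$\\
selector & $G^1_0$, $G^1_1$\\
witness in $W_{V,b}$ & $G^0_b$, $G^1_b$, $V$, all agents whose guard contains
$V=1-b$\\
other witness in $W_b$ & $G^0_b$, $G^1_b$\\
herald & all witnesses\\
$L_k$ & herald, state registers of side $k$, $G^k_0$, $G^k_1$, $Z^k_1$,
$Z^k_2$, $Z^k_3$\\
\hline
\end{tabular}
\end{table}

\topic{From Runs to Counterexamples.}

\begin{lemma}\label{lem:reject}
If $q_{\mathrm t}$ occurs in $K$, then $\mathcal I$ has a counterexample.
\end{lemma}
\begin{proof}
Let $\kappa_0,\dots,\kappa_\lambda$ be a path from $(q_{\mathrm s},\mathbf 0)$
to a configuration with state~$q_{\mathrm t}$. The configuration $\kappa_i$ is
on side $i\bmod 2$, and $\lambda$ is odd. For a legal valuation $y$, let $F(y)$
consist of $c$, the groups $W_{V,1-y(V)}$ for all data registers $V$, and the
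agents whose guards are false under~$y$. By~\eqref{eq:guards}, $|F(y)|=f$.

Table~\ref{tbl:chain} defines a chain with one \emph{step row} for each
$i=1,\dots,\lambda$ and five further rows. In step row $i$, the valuation $y$
is that of a rule joining $\kappa_{i-1}$ and $\kappa_i$, and $x^k$ is the
counter vector of whichever of the two is on side~$k$. In the exit row, $y$ is
the exit valuation and $x^1$ is the counter vector of~$\kappa_\lambda$. Every
row has exactly $f$ traitors, none of which is trusted. The last column gives
the general that connects a row to the next.

\begin{table}[ht]
\caption{The counterexample}\label{tbl:chain}
\centering
\begin{tabular}{llccccc}
\hline
Row & Traitors & $G^0_0,G^0_1$ & $G^1_0,G^1_1$ & Data & $Z^0_j,Z^1_j$ & Next\\
\hline
first       & $W_1\cup\{u_1\}$ & $0,0$ & $0,0$ & all $0$ & $0,0$ & $L_1$\\
second      & $W_1\cup\{c\}$   & $0,1$ & $0,0$ & all $0$ & $0,0$ & $L_0$\\
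step $i$    & $F(y)$           & $0,1$ & $0,1$ & $y$ & $x^0_j,x^1_j$ &
$L_{i\bmod2}$\\
exit        & $F(y)$           & $0,1$ & $0,1$ & $y$ & $\infty,x^1_j$ & $L_0$\\
penultimate & $W_0\cup\{c\}$   & $0,1$ & $1,1$ & all $1$ & $\infty,\infty$ &
$L_1$\\
last        & $W_0\cup\{u_0\}$ & $1,1$ & $1,1$ & all $1$ & $\infty,\infty$ & \\
\hline
\end{tabular}
\end{table}

We give each loyal process in each row a \emph{label}, and relate two rows by
$\equiv_p$ if $p$ has the same label in both. The labels of registers and cells
are given in the table. The commander has label $0$ in the first row and $1$ in
the last. The carrier $A^k_j$ has the label of~$Z^k_j$. Each witness and the
herald have a constant label. The label of a selector or a lieutenant is the
tuple of labels of the processes that it reads, all of which are trusted.

Condition (I1) can be read off the table, using $\code(q_{\mathrm s})=0^d$ and
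the definition of the exit valuation. For (I2), we check that whenever $p$
reads $q$, the label of $p$ determines the label of $q$ among the rows in which
both are loyal. This is immediate if $p$ is a lieutenant, a selector, or the
herald. The other cases are as follows.

\begin{itemize}
\item The commander is loyal only in the first and the last row. Every register
has different labels in these two rows, and $u_0$ and $u_1$ are each loyal in
only one of them.
\item The flag $Y^k_j$ has label $0$ exactly if $Z^k_j$ has label $0$, and
$A^k_j$ has the label of~$Z^k_j$.
\item Let $A^k_j$ be loyal with label~$\nu$. In the first two rows, $\nu=0$,
and $G^1_0,G^1_1,Z^{1-k}_j$ have labels $0,0,0$. In the last two rows,
$\nu=\infty$, and these labels are $1,1,\infty$. In a step row, loyalty means
$X^k_j=1$. Then $\nu$ is a positive integer, and the labels are $0,1,\nu-1$. No
carrier is loyal in the exit row.
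\item Whenever a witness in $W_b$ is loyal, all registers that it reads have
label~$b$. In the step rows and the exit row, a loyal witness reads only agents
with false guards, and these are traitors. Hence, a witness in $W_0$ and an
agent that it reads are both loyal only in the first two rows, in which the
agent has the same label. For $W_1$, the same holds with the last two rows.
\end{itemize}
Thus, $\equiv$ is an identification, and $\equiv_c$ separates the first row
from the last.
\end{proof}

\topic{From Halting to Implementations.}

\begin{lemma}\label{lem:accept}
If $K$ is finite and $q_{\mathrm t}$ does not occur in $K$, then $\mathcal I$
is realizable.
\end{lemma}
\begin{proof}
Choose $N\ge2$ such that all counter values in $K$ are at most $N-2$. We use
the following protocol. In round~$1$, the commander sends its input on all its
links. In round~$2$, each register sends the bit it has received, its
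\emph{content}, on all its links. In round~$3$, each agent sends the contents
of $G^1_0$ and $G^1_1$ to the witnesses that read it. In round~$4$, each
witness sends the list of all bits it has received, its \emph{report}, to the
herald. In round~$5$, the herald sends all reports to both lieutenants.

In parallel, each cell $Z^k_j$ sends a word $w^k_j\in\{0,1\}^N$ on both its
links, one letter in each of the rounds $3,5,\dots,2N+1$. The first letter is
the content of $Y^k_j$, and each later letter is the bit received from $A^k_j$
in the preceding round. In rounds $4,6,\dots,2N$, the carrier $A^k_j$ forwards
to $Z^k_j$ the letter just received from~$Z^{1-k}_j$. All other messages have a
one-letter alphabet. Let $x^k_j\le N$ be the number of leading ones of~$w^k_j$.
Then $x^k_j>0$ exactly if $Y^k_j$ has content $1$, and
\begin{equation}\label{eq:shift}
x^k_j=1+\min(x^{1-k}_j,\,N-1)\quad
\text{if $A^k_j$ is loyal and $Y^k_j$ has content $1$.}
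\end{equation}

By Proposition~\ref{prop:conflict}, it suffices to refute the existence of a
reduced conflict $e_0,\dots,e_m$ at time $2N+1$. Assume there is one. Since the
herald is trusted and consecutive executions share the view of a lieutenant,
the herald receives the same reports in all~$e_i$.

\smallskip\noindent\emph{Step 1: Each report is constant.}
Let $v$ be the input of~$e_0$. All registers have content $v$ in $e_0$ and
$1-v$ in~$e_m$. Every witness reads a register or the commander, so no witness
is loyal in both executions. There are $2f$ witnesses. Hence, exactly $f$ of
them are traitors in $e_0$, the other $f$ are traitors in $e_m$, and all agents
are loyal in both. The report of a witness that is loyal in $e_0$ therefore
contains only the bit $v$, and every other report contains only $1-v$. We call
this bit the \emph{color} of the witness. In every $e_i$, a witness that
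receives a bit different from its color is a traitor.

\smallskip\noindent\emph{Step 2: The colors separate $W_0$ from $W_1$.}
Let $e_i$ be the first execution in which some gate register has content $1-v$.
Let $L_k$ be the lieutenant that connects $e_{i-1}$ and~$e_i$. Then $G^k_0$ and
$G^k_1$ still have content $v$ in $e_i$, and some $G^{1-k}_b$ has content
$1-v$. Thus, $0<i<m$, and $c$ is a traitor. Every member of $W_b$ receives both
bits and is a traitor, too. These are $f$ traitors, so all members of $W_{1-b}$
are loyal. Since they read $G^k_{1-b}$, they have color~$v$.

The same argument for the reversed conflict shows that all members of one of
the sets $W_0,W_1$ have color $1-v$, and this set must be~$W_b$. The protocol
only copies bits, so complementing all bits yields another conflict. After
reversing and complementing if necessary, we may assume that $v=0$, that $W_0$
has color $0$, and that $W_1$ has color~$1$.

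\smallskip\noindent\emph{Step 3: In each $e_i$, the valuation $y$ of the data
registers is all $0$, or all $1$, or it is legal and all agents whose guards it
satisfies are loyal.}
This is clear for $e_0$ and~$e_m$. In the other executions, $c$ is a traitor.
If some $G^k_1$ has content $0$, then the traitors are exactly $W_1\cup\{c\}$.
So all of $W_0$ is loyal, and $y$ is all~$0$. Symmetrically, if some $G^k_0$
has content $1$, then $y$ is all~$1$.

In the remaining case, $G^1_0$ and $G^1_1$ have different contents. Hence,
every witness that reads a loyal agent is a traitor. The members of the groups
$W_{V,1-y(V)}$ are traitors because of their color. Together with $c$, these
groups account for $\alpha\rho+1$ traitors, which leaves at most $\alpha-7$
others. Consequently, each group $W_{V,y(V)}$ contains a loyal witness. An
agent whose guard is false is read by all members of such a group, and is
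therefore a traitor. On the other hand, at least seven of the $\alpha$ agents
are loyal. By~\eqref{eq:guards}, $y$ is legal, and the seven agents whose
guards it satisfies are loyal.

\smallskip\noindent\emph{Step 4: The conflict cannot leave $K$.}
The \emph{observation on side $k$} in an execution consists of the contents of
the state registers of side $k$ and the vector~$x^k$. It is determined by the
view of~$L_k$. We call it \emph{good} if it is $(0^d,\mathbf0)$, or if it is
$(\code(q),x)$ for a configuration $(q,x)\in K$ on side~$k$. We claim that, in
each $e_i$, either both observations are good or neither is.

If $y$ is all $0$, both observations are $(0^d,\mathbf 0)$. If $y$ is all $1$
or the exit valuation, neither is good, because $1^d$ is not a code and
$q_{\mathrm t}$ does not occur in~$K$. Now let $y$ be the valuation of a rule
$(q_0,q_1,\delta,z)$, and let the observation on side $k$ be good. Since $0^d$
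is the code of $q_{\mathrm s}$, we have $(q_k,x^k)\in K$. By Step~3,
equation~\eqref{eq:shift} applies to $A^1_j$ if $\delta_j=+1$, and to $A^0_j$
if $\delta_j=-1$. One of $x^0_j,x^1_j$ is at most $N-2$, so in both cases the
minimum can be dropped, and $x^1_j=x^0_j+\delta_j$. Moreover, $x^0_j>0$ exactly
if $z_j=1$. Hence, the rule joins $(q_0,x^0)$ and $(q_1,x^1)$, and both are
in~$K$. This proves the claim.

The observations in $e_0$ are good, and consecutive executions share an
observation. So the observations in $e_m$ are good. But in $e_m$, the valuation
is all $1$, a contradiction.
\end{proof}

\topic{Removing Trust.}
Replace each trusted messenger of $\mathcal I$ by a \emph{committee} of $3f+1$
messengers that all read each other. Every other process represents itself.
Replace each link $(q,p)$ by links from all representatives of $q$ to all
representatives of~$p$. Let $\mathcal I'$ be the threshold instance with this
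architecture and the same number~$f$.

\begin{lemma}\label{lem:trust}
If $\mathcal I$ is realizable, then so is $\mathcal I'$. If $\mathcal I$ has a
counterexample, then so does~$\mathcal I'$.
\end{lemma}
\begin{proof}
By~\cite{PSL80}, $3f+1$ fully connected processes with at most $f$ traitors can
reach consensus in $f+1$ rounds: each starts with a value from a finite set,
the loyal ones end with the same value, and this is their initial value if they
all started with the same one. We simulate a round of $\mathcal I$ as follows.
Each representative sends its simulated message to all representatives of the
receiver. Of the messages that come from a committee, the receiver takes the
majority, or a default letter if there is none. Then each committee reaches
consensus on the message received on each of its simulated links.

By induction on the rounds, the loyal members of a committee hold the same
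simulated view, and the messages of committees and of loyal processes are
received correctly. The lieutenants send nothing, so they can be regarded as
loyal. Hence, each execution simulates an execution of $\mathcal I$ with at
most $f$ traitors, none of them trusted. This proves the first claim.

For the second claim, make all committees loyal in all rows of the
counterexample, and give each member the relation $\equiv_p$ of the process $p$
that it represents. This preserves (I1) and (I2).
\end{proof}

Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:machine}
to~\ref{lem:trust}.

\begin{corollary}\label{cor:main}
For threshold instances with three generals, with the directed graph and $f$ as
input, the following statements hold.
\begin{enumerate}
\item Realizability is undecidable, and so is the existence of a
counterexample.
\item The unrealizable instances are not recursively enumerable. In particular,
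some unrealizable instance has no counterexample.
\item No computable function of $n$ bounds the number of rounds needed by
realizable instances. Likewise, none bounds the length of shortest
counterexamples.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorems~\ref{thm:sound} and~\ref{thm:main}, a decision procedure for either
problem in (1) would separate the accepting from the rejecting machines. Since
the realizable instances are recursively enumerable, their complement is not.
The instances with a counterexample are recursively enumerable, which completes
the proof of~(2). A computable bound as in (3) would reduce the respective
problem in (1) to a finite search.
\end{proof}

Statement (2) does not depend on our definition of counterexamples. It applies
to every sound method whose certificates can be checked by an algorithm, even
if they describe infinitely many paths.

\begin{remark}[Randomization]
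Suppose that processes may toss private coins and that the traitors see all
messages. The traitors of row $i$ can then simulate the rest of the system in
the proof of Theorem~\ref{thm:sound}. For every outcome of the coins, the
specification fails in some row. Hence, in one row, it fails with probability
at least $1/(m+1)$. By Theorem~\ref{thm:main}, it is therefore also undecidable
in this model whether the error probability can be made arbitrarily small.
\end{remark}

\section{Completeness}

In the counterexample of Lemma~\ref{lem:reject}, the herald has the same view
in all rows while the lieutenants pass through arbitrarily many views. With
bidirectional links this cannot happen: within one scenario, the view of a
process determines the views of all loyal processes connected to it. In this
section, we show that this restores completeness.

Fix a bidirectional instance with $\mu$ minimal scenarios. Let $\types$ consist
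of the scenarios $H\cup\{g,g'\}$, where $H$ is minimal and $g,g'\in D$. Let
$B=\mu n^3$, so that $n|\types|\le B$. We \emph{trim} a counterexample or a
conflict by replacing each $H_i$ by a subset in $\types$ that contains $g_i$
and $g_{i+1}$, where $g_0=g_{m+1}=c$. The result is again a counterexample or a
conflict, since identifications and executions can be restricted to smaller
scenarios. A \emph{segment} of a chain $\gamma$ is a subchain $\beta$ of
consecutive rows. It satisfies ${\sim^\beta}\subseteq{\sim^\gamma}$.

\topic{Short Counterexamples.}
A chain is \emph{inner} if all its scenarios belong to $\types$ and omit~$c$.
It is \emph{tied} if its first and last row are related by some~$\sim_p$.
If an inner chain is not tied, then adding $c$ to its first and last scenario
yields a counterexample. Indeed, we keep all relations and let $\equiv_c$ have
two classes. A violation of (I2) would require some process to relate the first
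and the last row.

Suppose there is no counterexample with at most three rows, and let
$H\in\types$ omit~$c$. Then all generals in $H$ lie in one connected component
of the subgraph induced by~$H$. Otherwise, take $g$ and $g'$ in different
components. The chain $(H,g,H,g',H)$ has an identification that relates rows
$0,1$ on the component of $g$, rows $1,2$ on the component of $g'$, and nothing
else. So this chain would not be tied. We call the component of the generals
$\core(H)$. If $c\in H$, we set $\core(H)=H$. In every chain over $\types$,
\begin{equation}\label{eq:core}
\text{if $p\in H_i\setminus\core(H_i)$, then $\{i\}$ is a class of $\sim_p$,}
\end{equation}
because splitting off all these singletons preserves (I1) and (I2). We call the
other classes \emph{core classes}.

Two rows $i,j$ of an inner chain are \emph{twins} if $H_i=H_j$ and $i\sim_p j$
for some $p\in\core(H_i)$. The core is connected and its links are
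bidirectional. By (I2), twins are therefore related for all $p\in\core(H_i)$,
and being twins is an equivalence relation.

\begin{lemma}\label{lem:twins}
Let $k\ge3$. If there is no counterexample with at most $k$ rows, then every
inner chain with at most $k$ rows has at most $B$ classes of twins, and hence
at most $nB$ core classes.
\end{lemma}
\begin{proof}
For every row $j$, the segment from $0$ to $j$ is tied. By~\eqref{eq:core}, we
can choose $p_j\in\core(H_j)$ with $0\sim_{p_j}j$. Two rows with the same pair
$(H_j,p_j)$ are twins.
\end{proof}

\begin{lemma}\label{lem:short}
If there is a counterexample, then there is one with at most $B+2$ rows.
\end{lemma}
\begin{proof}
Take a shortest counterexample, with rows $0,\dots,m$, and trim it. We may
assume $m\ge3$. If $c\in H_i$ for some $0<i<m$, then $0\not\sim_c i$ or
$i\not\sim_c m$, and a proper segment is a counterexample. Hence, the rows
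$1,\dots,m-1$ form an inner chain. By Lemma~\ref{lem:twins} with $k=m$, it has
at most $B$ classes of twins. If $i<j$ were twins, we could delete the rows
$i+1,\dots,j$ and connect row $i$ to row $j+1$ by $g_{j+1}\in\core(H_j)$. The
restriction of $\sim$ would be an identification for this shorter chain,
contradicting minimality. Thus, $m-1\le B$.
\end{proof}

\topic{Bounding the Delay.}
From now on, assume there is no counterexample. We have to exclude conflicts of
all lengths at one fixed time. Lemma~\ref{lem:loss} alone does not suffice,
because its loss grows with the length of the chain.

The \emph{quotient} $\overline\gamma$ of an inner chain $\gamma$ has a vertex
$(p,C)$ for each process $p$ and each core class $C$ of~$\sim_p$. Each row $i$
defines a \emph{face} $\{(p,[i]_p)\mid p\in\core(H_i)\}$, labeled with~$H_i$.
Twins define the same face, so there are at most $B$ faces. Two faces with the
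same label and a common vertex are equal, and the faces of consecutive rows
intersect. A \emph{morphism} between quotients is a map on vertices that
preserves the process and sends each face onto a face with the same label. A
quotient can be described by a list of $B$ faces, each given by a label and at
most $n$ vertex numbers from $\{1,\dots,B\}$. Hence, there are at most
$\Theta=B^{(n+1)B}$ quotients up to isomorphism.

Let $\rank(\gamma)\in\{1,\dots,\Theta\}$ be the number of isomorphism types of
quotients that have a morphism to~$\overline\gamma$. For a segment $\beta$ of
$\gamma$, the inclusion ${\sim^\beta}\subseteq{\sim^\gamma}$ induces a morphism
$\iota\colon\overline\beta\to\overline\gamma$. Thus,
$\rank(\beta)\le\rank(\gamma)$. We call $\beta$ \emph{full} if equality holds.

\begin{lemma}\label{lem:full}
Given a full segment $\beta$ of an inner chain $\gamma$, every core class of
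$\sim^\gamma$ contains a row of $\beta$, and $\sim^\beta$ is the restriction of
$\sim^\gamma$ to~$\beta$.
\end{lemma}
\begin{proof}
We first show that every morphism from a quotient to itself is bijective. Some
positive power $\psi$ of it is idempotent, and hence fixes some face pointwise.
A face that contains a fixed vertex is mapped to a face with the same label and
a common vertex, that is, to itself. It is then fixed pointwise, because $\psi$
preserves processes. Since the faces are connected, $\psi$ is the identity.

As the ranks are equal, the same types have morphisms to $\overline\beta$ and
to~$\overline\gamma$. So there is a morphism
$\pi\colon\overline\gamma\to\overline\beta$. Both $\pi\circ\iota$ and
$\iota\circ\pi$ are bijective, and hence so is~$\iota$. The two claims state
that $\iota$ is surjective and injective, given~\eqref{eq:core}.
\end{proof}

\begin{lemma}\label{lem:depth}
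Let $\Delta=2n(B+1)$. If full-information executions follow an inner chain
$\gamma$ of rank $r$ up to time $t\ge r\Delta$, then
${\sim^\gamma}\subseteq{\approx^{t-r\Delta}}$.
\end{lemma}
\begin{proof}
We use induction on~$r$. Split $\gamma$ into \emph{blocks} by repeatedly
removing the shortest prefix that is full in~$\gamma$. The last block may be a
remainder that is not full. Each full block consists of a segment of smaller
rank, possibly empty, and one further row.

Let $\beta$ consist of a full block and, if there is one, the next block. Then
$\beta$ is full, and it consists of at most two segments of smaller rank and at
most two further rows. Let $R$ be generated by the least identifications of
these segments and the pairs required by (I1) in~$\beta$. Then
$R\subseteq{\sim^\beta}$ and, by induction,
$R\subseteq{\approx^{t-(r-1)\Delta}}$. Apart from the singletons
in~\eqref{eq:core}, which it shares with $\sim^\beta$, the family $R$ has at
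most $2nB+2n=\Delta$ classes. Lemma~\ref{lem:loss} gives
${\sim^\beta}\subseteq{\approx^{t-r\Delta}}$.

Now let $i\sim^\gamma_p j$ with $i<j$. By~\eqref{eq:core} and
Lemma~\ref{lem:full}, their class has a row in each block strictly between the
blocks of $i$ and~$j$. So $i$ and $j$ are connected by a sequence of rows of
this class in which any two successive rows lie in a common segment $\beta$ as
above. By Lemma~\ref{lem:full} again, such rows are related by $\sim^\beta_p$,
and hence by $\approx^{t-r\Delta}_p$. Transitivity costs no further round, so
$i\approx^{t-r\Delta}_p j$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Given a bidirectional instance with $n$ processes and $\mu$ minimal scenarios,
the instance is unrealizable if, and only if, it has a counterexample with at
most $\mu n^3+2$ rows. A realizable instance is realizable in
$(\Theta+1)\Delta$ rounds, which is at most exponential in a polynomial of $n$
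and~$\mu$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:sound} and Lemma~\ref{lem:short}, it remains to show that
an instance without a counterexample is realizable in $t=(\Theta+1)\Delta$
rounds. Otherwise, the full-information protocol has a reduced conflict at time
$t$, which we trim. Its rows $1,\dots,m-1$, if there are any, form an inner
chain. Let $R$ be generated by the least identification of this inner chain and
the pairs required by (I1) in the whole chain. By Lemma~\ref{lem:depth},
$R\subseteq{\approx^{\Delta}}$. Apart from the singletons in~\eqref{eq:core},
$R$ has at most $nB+2n\le\Delta$ classes. Lemma~\ref{lem:loss} gives
${\sim}\subseteq{\approx^0}$. The chain is not a counterexample, so
$0\sim_c m$. Hence, $e_0$ and $e_m$ have the same input, a contradiction.
\end{proof}

\begin{corollary}
Realizability is decidable for bidirectional instances. It is in coNP if the
minimal scenarios are listed in the input.\qed
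\end{corollary}

\section{Conclusion}

We have studied whether unrealizability can be detected automatically for the
Byzantine Generals' Problem in architectures with messengers. With
bidirectional links, a search for counterexamples of bounded length is a
decision procedure. With one-way links, no sound method detects all
unrealizable instances, already for three generals and a threshold on the
number of traitors. The undecidability of fault-tolerant realizability thus
does not depend on an expressive specification language. In our reduction, the
threshold $f$ grows with the machine. It remains open whether the problem is
decidable for every fixed~$f$.

\end{document}
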